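\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,amsfonts}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\I{{\mathcal I}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{The Minimax Error of Estimating LLM Self-Consistency from Beta-Binomial Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
Repeated calls to a large language model (LLM) on one prompt can be correlated, for example through a cache, a shared sampled prefix, or exposure to earlier answers. For independent calls, Nowak \cite{nowak} estimates the \emph{self-consistency error} with squared error $O(B^{-1/2})$ by spending $B=mn$ calls on $m$ prompts with $n$ calls each, where $m,n\propto\sqrt B$. He suggests that an intraclass correlation $\rho$ would enlarge a variance term and leave this split optimal. This note determines what is achievable in the standard \emph{beta-binomial} model of intraclass correlation, for binary responses and known $\rho$, in the worst case over task distributions. For every fixed $\rho\in(0,1)$, the best squared error of any adaptive strategy is of order $1/\log^2B$, and we find the exact constant. The asymptotically best $m\times n$ design has $n=B^{\gamma^*+o(1)}$ with $\gamma^*<1/3$, and a design with unequal numbers of calls has a strictly smaller constant.

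Earlier work mostly treats independent calls. There, multilevel Monte Carlo \cite{giles} attains squared error $1/B$ up to logarithms, and Dewasurendra \cite{dew}, as reported in \cite{nguyen}, proves matching bounds for functionals with a kink. Equal allocation is studied for related targets in \cite{vinayak,zhang}. The closest work on correlated calls is \cite{agbeyegbe}, which shows that the effective sample size of one class of calls saturates and that one call per class is best for estimating the mean response. That target is linear in the response probability, whereas ours is not. Bernstein's constant, which appears below, entered minimax theory through the Gaussian problem of Cai and Low \cite{cailow}, who build on \cite{lns}. The combination of duality with complex analysis follows \cite{psw,pw}.
\medskip

Let $p(x)$ be the probability of a positive response to the prompt $x$, and let $\mu$ be the law of $p(x)$ when $x$ is drawn from the task distribution. The quantity to be estimated is
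$${\cal E}(\mu) \ := \ \int \min\{p,1-p\}\,d\mu(p) \ . $$
We regard the domain of prompts as very large. Each new prompt carries an independent, unobserved $p\sim\mu$, and only the responses are used for estimation.

Fix $\rho\in(0,1)$ and put $a=(1-\rho)/\rho$. After a prompt has produced $k$ positive and $l$ negative responses, its next response is positive with probability
\begin{equation}\label{urn}
\frac{ap+k}{a+k+l} \ .
\end{equation}
Thus a call is a fresh sample with probability $a/(a+k+l)$ and otherwise repeats a random earlier response. Equivalently, a variable $Q\sim\mathrm{Beta}(ap,a(1-p))$ is drawn once for the prompt, with $Q=p$ if $p\in\{0,1\}$, and the responses are independent Bernoulli$(Q)$ given $Q$. Given $p\in(0,1)$, each response has mean $p$ and any two have correlation $\rho$. Different prompts are independent. All calls on a prompt belong to one class, so the correlation cannot be reset.

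The plug-in estimator of \cite{nowak} is inconsistent in this model: if $p\equiv1/2$, Jensen's inequality shows that its bias is at least $\E|Q-1/2|$ for all $m$ and $n$. Moreover, this instance produces the same data as independent calls with $p\sim\mathrm{Beta}(a/2,a/2)$. Consistent estimation therefore requires information about $\rho$, and we take $\rho$ to be known.

Let $R_B$ be the infimum of $\sup_\mu\E[(\widehat{\cal E}-{\cal E}(\mu))^2]$ over all strategies that make at most $B$ calls. A strategy may randomize, and may use everything it has seen to decide whether to call an old prompt or a new one. Let $R_{m,n}$ be the same infimum over all estimators based on $m$ prompts with $n$ calls each.

Write $K(k)=\int_0^{\pi/2}(1-k^2\sin^2\theta)^{-1/2}d\theta$. \emph{Bernstein's constant} is
$$\beta \ := \ \inf_G\ \sup_{u\in\mathbb R}\big||u|-G(u)\big| \ = \ 0.2801\ldots,$$
where $G$ ranges over entire functions of exponential type at most $1$. It also equals $\lim_d d\,e_d$, where $e_d$ is the error of the best uniform approximation of $|u|$ on $[-1,1]$ by polynomials of degree $d$ \cite{bernstein,lubinsky,varga}.

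\begin{thm}\label{t1}
Fix $\rho\in(0,1)$. As $B\to\infty$,
$$\sqrt{R_B} \ = \ (1+o(1))\,\frac{\beta\,\kappa(\rho)}{\log B}\ ,\qquad \kappa(\rho):=\frac{2\cos(\pi\rho/2)\,K(\sin(\pi\rho/2))}{\pi(1-\rho)} \ . $$
This is attained by the non-adaptive \emph{harmonic design}, which calls the $i$th prompt $\lfloor N/i\rfloor$ times for $1\le i\le N:=\lfloor B/(1+\log B)\rfloor$.
\end{thm}
Root mean squared error $\epsilon$ therefore takes $\exp\{(\beta\kappa(\rho)+o(1))/\epsilon\}$ calls as $\epsilon\to0$. Since the constant is in the exponent, a design with a worse constant needs polynomially more calls.

To describe $m\times n$ designs, define for $w\ge1$ and $r>0$
\begin{equation}\label{psi}
\alpha:=\frac\pi2-w\arctan r\ ,\qquad \Psi_w(r):=\frac2\pi\int_0^{\pi/2}\frac{wr+\alpha\cos^2\theta}{\sqrt{r^2+\sin^2\theta}}\,d\theta \ .
\end{equation}

\begin{thm}\label{t2}
Fix $\rho\in(0,1)$, and let $B=mn\to\infty$ with $\log n/\log B\to\gamma$. If $\gamma\in\{0,1\}$, then $\sqrt{R_{m,n}}\,\log B\to\infty$. Otherwise
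$$\sqrt{R_{m,n}} \ = \ (1+o(1))\,\frac{\beta\,\kappa(\rho,\gamma)}{\log B}\ ,\qquad \kappa(\rho,\gamma):=\Psi_1(r)+\frac ra\ ,$$
where $r$ is the unique solution of $r/\Psi_1(r)=a\gamma/(1-\gamma)$. The function $\kappa(\rho,\cdot)$ has a unique minimizer $\gamma^*$, and
$$0<\gamma^*<\tfrac13\ ,\qquad \kappa(\rho,\gamma^*)>\kappa(\rho) \ . $$
As $\rho\to0$, $\gamma^*\sim(\rho^2/2)^{1/3}$.
\end{thm}
The square-root split thus has the right order of error but never the right constant. For $\rho=0.1$ the formulas give $\kappa(\rho)\approx1.10$, $\gamma^*\approx0.13$, $\kappa(\rho,\gamma^*)\approx1.26$ and $\kappa(\rho,1/2)\approx2.01$. Even with its best estimator, the square-root split then asymptotically needs about $B^{1.8}$ calls to match what the harmonic design does with $B$.

The last result gives up the constant in order to cover small correlations at finite budgets.

\begin{thm}\label{t3}
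There is an absolute constant $c>0$ such that, for all $B\ge3$ and $\rho\in(0,1)$,
$$R_B \ \ge \ c\,\min\Big\{\frac{\rho}{\log B},\ \frac1{\log^2B}\Big\} \ . $$
If $\eta\in(0,1)$ and $B^{\eta-1}\le\rho\le1/2$, the reverse inequality holds with a constant that depends only on $\eta$.
\end{thm}
In particular, no strategy retains the guarantee $O(B^{-1/2})$ of \cite{nowak} once $\rho\sqrt B/\log B\to\infty$.
\bigskip

In the proofs, $L=\log B$, $u=p-1/2$, $\I=[-1/2,1/2]$, and $(v)_k=v(v+1)\cdots(v+k-1)$. We identify measures in $p$ with measures in $u$, so ${\cal E}(\mu)=1/2-\int|u|\,d\mu$. The total variation norm of a signed measure is $\|\nu\|$. The constants $c,C>0$ may change from line to line.

The upper bounds in Theorems \ref{t1} and \ref{t2} will come from estimating the Laplace transform of $\mu$. The lower bounds will come from the growth of the likelihood at complex $p$. The constants agree because both arguments use the following pair of analytic functions.

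Call $(w,r)$ \emph{admissible} if $\alpha\ge0$ in (\ref{psi}). Fix such a pair and write $\Psi=\Psi_w(r)$. Let $\Omega$ be the complex plane with the segment $[-1,1]$ and the two rays $\{i\tau:|\tau|\ge1/r\}$ removed. On $\Omega$ define, with principal branches,
$$z(s)=\frac{\alpha s+w\arctan(rs)}{\pi}\ ,\qquad F(s)=\frac{\sqrt{1+r^2s^2}}{s\sqrt{1-s^{-2}}} \ . $$
Both functions are odd and commute with conjugation, and $z$ is analytic across $[-1,1]$. The product $Fz'$ has only inverse square root singularities at $\pm1$ and $\pm i/r$, and it is purely imaginary on both sides of $(-1,1)$. So $\re(F\,dz)$ has no period around the segment. Hence there is a harmonic function $U$ on $\Omega$ with $dU=\re(F\,dz)$ and boundary value $0$ on $[-1,1]$. Put $V=\re(Fz)-U$. Both $U$ and $V$ are symmetric in the two axes. We need four facts.

\begin{enumerate}
\item[(a)] On both sides of $(-1,1)$ we have $z\in\I$, $F\in i\mathbb R$ and $U=V=0$. Indeed, $z$ is increasing on $\mathbb R$ with $z(\pm1)=\pm1/2$. Since $\im z$ has the sign of $\im s$, the set $z(\Omega)$ does not meet $\I$. Also $z'(0)>0$, and $F(s)\to-i$ as $s\to0$ from above.

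\item[(b)] For $0<\tau<1/r$ we have $z(i\tau)=iy(\tau)$ with $y>0$, and $F(i\tau)=-i\xi(\tau)$, where $\xi=\sqrt{(1-r^2\tau^2)/(1+\tau^2)}$ decreases from $1$ to $0$. Therefore
$$U(i\tau)=\int_0^\tau\xi\,dy\ ,\qquad V(i\tau)=\int_0^\tau y\,d\xi \ . $$
So $V(i\tau)$ is negative and decreasing. The substitution $r\tau=\sin\theta$ gives $U(i/r)=\Psi/2$.

\item[(c)] On the right side of each open ray, $\re z=w/2$ and $F\in(0,r)$. On the left side both signs are reversed. Thus $dU=0$ along the rays, and there $U=\Psi/2$ and $V=(w|F|-\Psi)/2$.

\item[(d)] On $\Omega$ we have $|\re z|\le w/2+\alpha|\re s|/\pi$, and the functions
$$U-\alpha r|\re s|/\pi\qquad\mbox{and}\qquad V-|\re F|/2$$
are bounded. Boundedness needs checking only near $\infty$, $1$ and $i/r$. As $s\to\infty$ with $\re s>0$, we have $F=r+O(s^{-2})$, $z'=\alpha/\pi+O(s^{-2})$ and $z=\alpha s/\pi+O(1)$. As $s\to1$, we have $F=c(s-1)^{-1/2}+o(1)$ and $z=1/2+O(|s-1|)$, so $\re(Fz)=|\re F|/2+o(1)$. As $s\to i/r$, we have $F\to0$ and $Fz\to0$.
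\end{enumerate}

We use the extended maximum principle \cite[Theorem 3.6.9]{ransford} in the following form. Let a subharmonic function on an open subset of $\Omega$ be bounded above, with $\limsup\le0$ at all but finitely many boundary points in the Riemann sphere. Then it is nonpositive.

\begin{lem}\label{up}
Let $(w,r)$ be admissible. Let $\nu$ be a signed measure on $\I$ with $\|\nu\|\le2$, and put $\Lambda(t)=\int e^{tu}d\nu(u)$. If
$$|\Lambda(t)| \ \le \ 2\,e^{(w|t|-\omega\Psi)/2}\qquad\mbox{for all real } |t|\le\omega r\ ,$$
then $|\int|u|\,d\nu|\le(2\beta+o(1))/\omega$ as $\omega\to\infty$, uniformly in $\nu$.
\end{lem}

\begin{proof}
The function $\log|\Lambda(\omega F)/2|-\omega V$ is subharmonic on $\Omega$. Since $|\Lambda(t)|\le2e^{|\re t|/2}$ for complex $t$, it is bounded above by (d) and nonpositive on $(-1,1)$ by (a). It is nonpositive on the open rays by (c) and the hypothesis. So it is nonpositive on $\Omega$. By (b), for each $\eta\in(0,1/2)$ there is a $c>0$, independent of $\nu$ and $\omega$, such that
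$$|\Lambda(it)|\le2e^{-c\omega}\qquad\mbox{for all real }|t|\le(1-\eta)\omega \ . $$
Choose $G$ of type at most $1$ that is within $\beta+\eta$ of $|u|$ on $\mathbb R$. Put $\sigma=(1-2\eta)\omega$ and
$$H(u)=\frac{G(\sigma u)}{\sigma}\Big(\frac{\sin(u/\omega)}{u/\omega}\Big)^2 \ . $$
For large $\omega$, the function $H$ has type at most $(1-\eta)\omega$ and $\|H\|_{L^2(\mathbb R)}=O(\omega^{3/2})$. By the Paley--Wiener theorem and Cauchy--Schwarz, $H(u)=\int_{|t|\le(1-\eta)\omega}e^{itu}\widehat H(t)\,dt$ with $\|\widehat H\|_1=O(\omega^2)$. Hence $\int H\,d\nu=O(\omega^2e^{-c\omega})$. On $\I$, the function $H$ is within $(\beta+\eta)/\sigma+O(\omega^{-2})$ of $|u|$. Therefore $|\int|u|\,d\nu|\le2(\beta+\eta)/\sigma+o(1/\omega)$. Let $\eta\to0$.
\end{proof}

The second lemma ends with the classical rescaling to entire functions; see \cite{lubinsky}. The role of harmonic measure in approximating $|u|$ on general sets is developed in \cite{totik}.

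\begin{lem}\label{low}
Let $(w,r)$ be admissible and let $\omega\to\infty$ along a sequence. Suppose that the real polynomials $g=g_\omega$ satisfy
$$\log|g(\zeta)| \ \le \ \omega\big(\Psi/2+r(|\re\zeta|-w/2)_++o(1)\big)$$
uniformly on every bounded subset of $\mathbb C$. If $\alpha=0$, this is required only for $|\re\zeta|\le w/2$. Then
$$\liminf\ \omega\,\sup_{u\in\I}\big||u|-g(u)\big| \ \ge \ \beta \ . $$
\end{lem}

\begin{proof}
Pass to a subsequence along which $\omega\sup_\I||u|-g|$ tends to its lower limit $b$, which we may assume is finite. Then $|g|\le1$ on $\I$ for large $\omega$. Let ${\cal G}(\zeta)=\log|2\zeta+\sqrt{4\zeta^2-1}|\ge0$ be the Green function of $\mathbb C\setminus\I$ with pole at infinity. Fix $\eta>0$ and put
$$W=(1+\eta)U+\eta\,{\cal G}\circ z \ . $$
By (a), $W$ is harmonic on $\Omega$. By (d), we can choose a large $Z$ so that $W\ge\Psi/2+\alpha r|\re s|/\pi+1$ wherever $|z(s)|=Z$.

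We claim that, for large $\omega$,
\begin{equation}\label{major}
\log|g(z(s))|\le\omega W(s)\qquad\mbox{on }\{s\in\Omega:|z(s)|<Z\} \ .
\end{equation}
The difference of the two sides is subharmonic and bounded above on this set. The inequality holds on $[-1,1]$ by (a). It holds on the rays by (c), since $W\ge(1+\eta)\Psi/2$ there. It holds where $|z|=Z$ by (d) and the choice of $Z$. The maximum principle gives (\ref{major}). If $\alpha=0$, only points with $|\re z|\le w/2$ were used.

Since $z'(0)>0$, the function $h=W\circ z^{-1}$ is defined on a small half-disc $\{|\zeta|\le\epsilon,\ \im\zeta\ge0\}$. It is harmonic inside and vanishes on the diameter. By (a) and the formula for ${\cal G}$,
$$h(\zeta)=(1+3\eta+o(1))\im\zeta\qquad\mbox{as }\zeta\to0 \ . $$
Consider the subharmonic function $\log|g(\zeta)/(\zeta+i/\omega)|-\omega h(\zeta)$. On the diameter it is at most a constant, because $|g(u)|\le|u|+(b+1)/\omega$. On the arc it is at most $\log(1/\epsilon)$, by (\ref{major}). Hence
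$$|g(\zeta)| \ \le \ C(|\zeta|+1/\omega)\,e^{\omega h(\zeta)}$$
on the half-disc, with $C$ independent of $\omega$. The reflected bound holds below the real axis.

By Montel's theorem, a subsequence of the functions $\omega g(\zeta/\omega)$ converges locally uniformly to an entire function $G$. It satisfies $|G(\zeta)|\le C(1+|\zeta|)e^{(1+3\eta)|\im\zeta|}$ and is within $b$ of $|u|$ on $\mathbb R$. Rescaling $G$ to type at most $1$ gives $(1+3\eta)b\ge\beta$. Let $\eta\to0$.
\end{proof}

We will apply the lemmas to two admissible pairs. Put $D=r^2+\sin^2\theta$ and $\varphi=\arctan r$. Then
\begin{equation}\label{ints}
I_0:=\int_0^{\pi/2}\frac{d\theta}{\sqrt D}=\cos\varphi\,K(\cos\varphi)\ ,\qquad I_1:=\int_0^{\pi/2}\frac{\sin^2\theta}{\sqrt D}\,d\theta\le\cos\varphi\ ,
\end{equation}
where the inequality uses $D\ge(1+r^2)\sin^2\theta$. For Theorem \ref{t1} take
\begin{equation}\label{pair1}
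w=1+\frac1a\ ,\quad r=\cot\frac{\pi\rho}2\ ,\qquad\mbox{so that}\quad\alpha=0\ ,\quad\Psi=\frac{2wrI_0}{\pi}=\kappa(\rho) \ .
\end{equation}
For Theorem \ref{t2} with $0<\gamma<1$, take $w=1$ and the $r$ in its statement, whose existence and uniqueness are checked below. Then $\alpha>0$ and
\begin{equation}\label{pair2}
\Psi=(1-\gamma)\,\kappa(\rho,\gamma)\ ,\qquad r=a\gamma\,\kappa(\rho,\gamma) \ .
\end{equation}

\begin{proof}[Proof of the upper bounds in Theorems \ref{t1} and \ref{t2}]
The probabilities that the first $j$ responses to a prompt are all positive, or all negative, are
$$S_j^+(\mu)=\int\frac{(ap)_j}{(a)_j}\,d\mu\ ,\qquad S_j^-(\mu)=\int\frac{(a-ap)_j}{(a)_j}\,d\mu \ . $$
Let $m_j$ be the number of prompts that receive at least $j$ calls, and let $\widehat S_j^\pm$ be the corresponding frequencies among them. Call a law $\mu'$ \emph{compatible} if $|S_j^\pm(\mu')-\widehat S_j^\pm|\le\sqrt{L/m_j}$ for both signs and every $j\ge1$ with $m_j\ge1$. The estimator $\widehat{\cal E}$ is the midpoint of the range of ${\cal E}$ over the compatible laws, or $0$ if there are none.

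By Hoeffding's inequality, the true $\mu$ is compatible with probability at least $1-4/B$. The complementary event contributes at most $1/B$ to the risk. When $\mu$ is compatible, the error is at most $\frac12\sup_\nu|\int|u|\,d\nu|$, where $\nu$ ranges over differences of two probability measures with $|S_j^\pm(\nu)|\le2\sqrt{L/m_j}$ for all such $j$.

Fix such a $\nu$. For $t\ge0$ put $\lambda=e^{-t/a}$, and let $J$ have the negative binomial law $\P(J=j)=\lambda^a(1-\lambda)^j(a)_j/j!$. Then $\E J\le a/\lambda$. The binomial series gives $\E[(ap)_J/(a)_J]=\lambda^{a-ap}=e^{-t/2}e^{tu}$. Therefore
\begin{equation}\label{laplace}
\Lambda(\pm t)=e^{t/2}\,\E[S_J^\pm(\nu)] \ .
\end{equation}

In the harmonic design, the number of calls is at most $N(1+\log N)\le B$, and $m_j=\lfloor N/j\rfloor\ge N/(2j)$ for $1\le j\le N$. So $|S_j^\pm(\nu)|\le\sqrt{8Lj/N}$, and this also holds trivially for $j=0$ and $j>N$. By (\ref{laplace}) and Jensen's inequality,
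\begin{equation}\label{harm}
|\Lambda(t)|\le\sqrt{8aL/N}\ e^{(1+1/a)|t|/2}\qquad\mbox{for all real }t \ .
\end{equation}
Apply Lemma \ref{up} with the pair (\ref{pair1}) and $\omega=\log(N/(2aL))/\kappa(\rho)\sim L/\kappa(\rho)$. This proves the upper bound in Theorem \ref{t1}.

For the $m\times n$ design, fix $\eta\in(0,1)$ and put $\omega=(1-\eta)L/\kappa(\rho,\gamma)$. If $0\le t\le\omega r$, then (\ref{pair2}) gives $n\lambda\ge B^{\eta\gamma-o(1)}$. Since $\E[(1+\lambda/2)^J]\le2^a$, we get $\P(J>n)\le2^a(1+\lambda/2)^{-n}\le1/B$ for large $B$. By (\ref{laplace}) and (\ref{pair2}), for large $B$ and $|t|\le\omega r$,
$$|\Lambda(t)| \ \le \ e^{|t|/2}\big(2\sqrt{L/m}+1/B\big) \ \le \ 2\,e^{(|t|-\omega\Psi)/2} \ . $$
Apply Lemma \ref{up} and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{t1} and \ref{t2}]
In Theorem \ref{t2}, assume for now that $0<\gamma<1$. A given string of $k$ positive and $l$ negative responses has probability
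$$M_{k,l}(u)=\frac{(a/2+au)_k\,(a/2-au)_l}{(a)_{k+l}} \ . $$
Put $\overline M_{k,l}=\int_\I M_{k,l}(u)\,du$ and $T_{k,l}=(\max\{k,l\}+1)/(\min\{k,l\}+1)$. We first show that, for large $B$, $k+l\le B$ and $\zeta$ in a bounded set,
\begin{equation}\label{growth}
|M_{k,l}(\zeta)| \ \le \ CL^2\,\overline M_{k,l}\ T_{k,l}^{\,a(|\re\zeta|-1/2)}\ ,
\end{equation}
where $C$ depends only on $a$ and the set. Let $A_0=1$ and $A_k(v)=v\prod_{j=1}^{k-1}(1+v/j)$ for $k\ge1$. Then $A_k(v)$ is a positive multiple of $(v)_k$. Use $|1+y|\le e^{\re y+|y|^2/2}$ for complex $y$ and $1+y\ge e^{y-y^2/2}$ for $y\ge0$. These give $|A_k(v)|\le C(k+1)^{\re v}$ on bounded sets, and $A_k(v)\ge cv(k+1)^v$ for $0\le v\le a$. Writing $T=T_{k,l}$, we obtain
$$\frac{|M_{k,l}(\zeta)|}{\overline M_{k,l}} \ \le \ \frac{C\,T^{a|\re\zeta|}}{\int_0^1p(1-p)\,T^{a(p-1/2)}\,dp} \ . $$
Since $T\le B+1$, the range $1/(2L)\le1-p\le1/L$ contributes at least $cL^{-2}T^{a/2}$ to the integral. This proves (\ref{growth}).

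Next we construct two laws. Choose indices $(k,l)$, tolerances $\delta_{k,l}$ and a scale $\omega$ as follows:
$$\begin{array}{llll}
\mbox{Theorem \ref{t1}:} & k+l\le B, & \delta_{k,l}=L^{-2}\sqrt{T_{k,l}/B}, & \omega=L/\kappa(\rho);\\[3pt]
\mbox{Theorem \ref{t2}:} & k+l=n, & \delta_{k,l}=L^{-2}/\sqrt m, & \omega=L/\kappa(\rho,\gamma).
\end{array}$$
Define a seminorm on the real continuous functions on $\I$ by
$$\|f\|_*=\inf\Big\{\sup_\I|f-g|+\sum\delta_{k,l}|c_{k,l}| \ : \ g=c_0+\sum c_{k,l}\,\frac{M_{k,l}}{\overline M_{k,l}}\Big\}\ ,$$
where the infimum is over real coefficients. Take $f(u)=|u|$ and choose coefficients within $L^{-2}$ of the infimum. For large $B$ they satisfy $\sum\delta_{k,l}|c_{k,l}|\le1$ and $|g(0)|\le1$. Inequality (\ref{growth}) bounds $g-c_0$, and evaluating that bound at $0$ bounds $c_0$. On bounded sets we find, in the two cases,
$$\begin{array}{ll}
|g(\zeta)|\le CL^4\sqrt B & \mbox{if } |\re\zeta|\le\frac12(1+1/a)\ ,\\[3pt]
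|g(\zeta)|\le CL^4\sqrt m\,(n+1)^{a(|\re\zeta|-1/2)_+} \ . &
\end{array}$$
By (\ref{pair1}) and (\ref{pair2}), Lemma \ref{low} applies in each case. Hence $\|f\|_*\ge(\beta-o(1))/\omega$.

By the Hahn--Banach theorem, some linear functional is dominated by $\|\cdot\|_*$ and equals $\|f\|_*$ at $f$. The seminorm is at most the uniform norm and vanishes on constants. So the functional is a signed measure $\nu$ with
$$\|\nu\|\le1,\quad \nu(\I)=0,\quad\Big|\int M_{k,l}\,d\nu\Big|\le\delta_{k,l}\overline M_{k,l},\quad\int|u|\,d\nu\ge\frac{\beta-o(1)}\omega \ . $$
Let $\nu^\pm$ be its positive and negative parts. Define probability measures
$$\mu_\pm=2(1-1/L)\,\nu^\pm+\epsilon\,\mathrm{Unif}(\I)\ ,\qquad\epsilon=1-(1-1/L)\|\nu\|\ge1/L \ . $$
Then $|{\cal E}(\mu_+)-{\cal E}(\mu_-)|\ge(2\beta-o(1))/\omega$. The likelihood ratios $\ell_{k,l}=\int M_{k,l}\,d\mu_+/\int M_{k,l}\,d\mu_-$ satisfy
\begin{equation}\label{ratio}
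|\ell_{k,l}-1|\le2L\,\delta_{k,l} \ .
\end{equation}

It remains to show that the data cannot distinguish $\mu_+$ from $\mu_-$. In the $m\times n$ design, (\ref{ratio}) bounds the $\chi^2$ divergence for one prompt by $4/(mL^2)$. The Kullback--Leibler divergence of the whole sample is therefore at most $4/L^2$.

For an adaptive strategy, condition on its private randomness and on all past responses. The likelihood factors over prompts, so the law of the next response depends only on the counts $(k,l)$ of the prompt being called. Here $k+l<B$, and a new prompt has counts $(0,0)$. Let $q$ be the conditional probability of a positive response under $\mu_-$. By (\ref{urn}),
$$q(1-q) \ \le \ \frac{a+\min\{k,l\}}{a+k+l} \ \le \ \frac C{T_{k,l}} \ . $$
We have $\ell_{k,l}=q\,\ell_{k+1,l}+(1-q)\,\ell_{k,l+1}$, and (\ref{ratio}) gives $\ell_{k,l}\ge1/2$ for large $B$. Also $T_{k+1,l}$ and $T_{k,l+1}$ are at most $2T_{k,l}$. So the $\chi^2$ divergence between the two laws of the next response is
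$$q(1-q)\,\frac{(\ell_{k+1,l}-\ell_{k,l+1})^2}{\ell_{k,l}^2} \ \le \ \frac{C}{T_{k,l}}\cdot\frac{T_{k,l}}{BL^2} \ = \ \frac C{BL^2} \ . $$
This holds for every history. By the chain rule, the Kullback--Leibler divergence of the whole transcript is at most $C/L^2$.

In both cases the total variation distance $\mathrm{TV}$ between the laws of the data tends to $0$, by Pinsker's inequality. Le Cam's two-point bound
\begin{equation}\label{lecam}
\max_\pm\ \E_{\mu_\pm}[(\widehat{\cal E}-{\cal E}(\mu_\pm))^2] \ \ge \ \tfrac14\big({\cal E}(\mu_+)-{\cal E}(\mu_-)\big)^2(1-\mathrm{TV})
\end{equation}
now shows that the risk is at least $(\beta-o(1))^2/\omega^2$.
\end{proof}

\begin{proof}[Proof of the remaining claims in Theorem \ref{t2}]
Differentiating (\ref{psi}) gives
$$\frac\pi2\Psi_w'(r)=\frac w{1+r^2}\int_0^{\pi/2}\frac{D^2-r^2(1+r^2)}{D^{3/2}}\,d\theta-\alpha r\int_0^{\pi/2}\frac{\cos^2\theta}{D^{3/2}}\,d\theta \ . $$
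The first integrand is the $\theta$-derivative of $-\sin\theta\cos\theta/\sqrt D$, so its integral vanishes. In the second, integrate by parts using $\partial_\theta(\sin\theta/\sqrt D)=r^2\cos\theta/D^{3/2}$. For either sign of $\alpha$, this gives
\begin{equation}\label{deriv}
\Psi_w'(r)=-\frac{2\alpha I_1}{\pi r} \ .
\end{equation}

Take $w=1$. The factors $\alpha$, $I_1$ and $1/r$ are positive and decreasing, so $\Psi_1$ is decreasing and strictly convex. By (\ref{psi}), $\Psi_1(0+)=\infty$ and $\Psi_1(\infty)=1$. Hence $r/\Psi_1(r)=a\gamma/(1-\gamma)$ defines an increasing bijection between $\gamma\in(0,1)$ and $r\in(0,\infty)$. The function $\Psi_1(r)+r/a$ is strictly convex and tends to infinity at both ends, so it has a unique minimizer.

Suppose $\gamma=0$. For each $\epsilon>0$, the design is eventually contained in the $B\times\lceil B^\epsilon\rceil$ design. Therefore
$$\liminf\sqrt{R_{m,n}}\,\log B \ \ge \ \frac{\beta}{1+\epsilon}\,\kappa\Big(\rho,\frac\epsilon{1+\epsilon}\Big)\ ,$$
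and the right side tends to infinity as $\epsilon\to0$. For $\gamma=1$, compare with the $\lceil B^\epsilon\rceil\times B$ design in the same way.

At the minimizer, $1/a=-\Psi_1'(r)$. Since $\Psi_1=\frac2\pi((r+\alpha)I_0-\alpha I_1)$, equations (\ref{pair2}) and (\ref{deriv}) give
$$\gamma^* \ = \ \frac{\alpha I_1}{(r+\alpha)I_0} \ \le \ \frac{1-2\varphi/\pi}{\log(4/\varphi)} \ . $$
Here we used (\ref{ints}), the bound $r+\alpha\ge\pi/2$, and the classical inequality $K(\cos\varphi)\ge\log(4/\sin\varphi)$ \cite[(19.9.1)]{dlmf}. The tangent line to $\log(4/\varphi)$ at $\varphi=\pi/6$, together with $24/\pi>e^2$, gives
$$\log(4/\varphi) \ \ge \ \log(24/\pi)+1-6\varphi/\pi \ > \ 3(1-2\varphi/\pi) \ . $$
Thus $\gamma^*<1/3$. As $\rho\to0$, the minimizer tends to infinity, where $-\Psi_1'(r)\sim1/(2r^3)$. So $r\sim(a/2)^{1/3}$ and $\gamma^*\sim r/a\sim(\rho^2/2)^{1/3}$.

Finally take $w=1+1/a$. By (\ref{deriv}), $\Psi_w$ is smallest where $\alpha=0$, so $\kappa(\rho)=\min_r\Psi_w(r)$. The function $a(\Psi_w-\Psi_1)$ lies between $0$ and $rI_0$, so it tends to $0$ as $r\to0$. By (\ref{deriv}), its derivative is $2\varphi I_1/(\pi r)<1$. Hence $\kappa(\rho)\le\Psi_w(r)<\Psi_1(r)+r/a$ for every $r>0$.
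\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Every strategy can be simulated from the values of $Q$ for $B$ independent prompts. For the lower bound we may therefore reveal these values. Let $f_\zeta$ be the beta density with parameters $a/2\pm a\zeta$, continued analytically to $|\zeta|<1/2$. Put $\Delta=\min\{1/8,\sqrt{L/a}\}$. For $v>0$ and real $y$,
$$\Big|\frac{\Gamma(v)}{\Gamma(v+iy)}\Big|^2=\prod_{j\ge0}\Big(1+\frac{y^2}{(v+j)^2}\Big)\le\exp\Big(\frac{y^2}{v^2}+\frac{y^2}v\Big) \ . $$
If $|\zeta|\le2\Delta$, then $\|f_\zeta\|_1$ is a product of two factors $|\Gamma(v)/\Gamma(v+iy)|$ with $v\ge a/4$ and $|y|\le2a\Delta$. So $\|f_\zeta\|_1\le eB^{16}$. By Cauchy's formula, the $j$th Taylor coefficient of $f_\zeta$ at $0$ has $L^1$ norm at most $eB^{16}(2\Delta)^{-j}$.

Let $d=2\lceil15L\rceil$. By the duality between moment matching and approximation \cite[Lemma 1]{cailow}, there are two laws for $u$ on $[-\Delta,\Delta]$ whose first $d$ moments agree and whose means of $|u|$ differ by $2\Delta e_d\ge c\Delta/L$. The resulting laws of $Q$ are within $eB^{16}2^{-d}$ in total variation. For $B$ copies the distance is at most $eB^{17}2^{-d}\le1/2$. By (\ref{lecam}), $R_B\ge c\Delta^2/L^2$. This proves the lower bound, since $1/a\ge\rho$.

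For the upper bound we may assume that $B$ is large in terms of $\eta$. We have $1\le a\le B^{1-\eta}$ and $1/a\le2\rho$. If $a\le L$, then (\ref{harm}) gives $|\Lambda(t)|\le\sqrt{8L^2/N}\,e^{|t|}$. Lemma \ref{up} with $(w,r)=(2,1)$ yields $R_B\le C/L^2$ with an absolute constant, which suffices.

Suppose $a>L$. For $\re v_0,\re v_1>0$, Euler's beta integral gives
$$\E[(v_1Q+v_0(1-Q))^{-a}\mid p]=v_1^{-ap}\,v_0^{-a(1-p)} \ . $$
Thus, for $|t|\le a$, the function $\psi_t(y)=(ye^{-it/(2a)}+(1-y)e^{it/(2a)})^{-a}$ satisfies $\E[\psi_t(Q)\mid p]=e^{itu}$. For $y\in[0,1]$, its base has modulus at least $\cos(t/(2a))\ge e^{-t^2/(4a^2)}$. Hence $|\psi_t|\le e^{t^2/(2a)}$ and $|\psi_t'|\le|t|e^{t^2/(2a)}$ on $[0,1]$. In the Fourier series
$$\min\{p,1-p\}=\frac14+\frac2{\pi^2}\sum_{j\ge1\ \mathrm{odd}}\frac{\cos(2\pi ju)}{j^2}\ ,$$
keep the terms with $2\pi j\le\omega:=\sqrt{\eta aL/2}\le a$, and replace $\cos(2\pi ju)$ by $\re\psi_{2\pi j}(y)$. The resulting function $h(y)$ satisfies
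$$|\E[h(Q)]-{\cal E}(\mu)|\le C/\omega\ ,\qquad |h|,\,|h'|\le A:=CLB^{\eta/4} \ . $$

We estimate $\E[h(Q)]$ by multilevel Monte Carlo \cite{giles}. Let $i_0=\lfloor\log_2(B/(4L))\rfloor$, and let $\widehat Q_i$ be the mean of the first $2^i$ responses to a prompt. For each $0\le i\le i_0$, average $h(\widehat Q_i)-h(\widehat Q_{i-1})$ over $2^{i_0-i}$ new prompts, omitting the second term when $i=0$. Add these averages. The number of calls is $(i_0+1)2^{i_0}\le B$. Since $\E[(\widehat Q_i-Q)^2]\le2^{-i}$, each average has variance $O(A^22^{-i_0})$, and the squared bias for $\E[h(Q)]$ is at most $A^22^{-i_0}$. Therefore
$$R_B \ \le \ \frac{C}{\eta aL}+CL^4B^{\eta/2-1} \ \le \ C_\eta\,\frac\rho L \ . $$
Since $\rho<1/L$ in this case, this is the required bound.
\end{proof}

\paragraph{Possible Extensions.}
The lower bounds hold for any larger model that contains the beta-binomial one, such as a model that specifies only the intraclass correlation. The upper bounds use the exact beta form. Three questions are left open: (i) the exact constant when $\rho$ tends to zero with $B$; (ii) the constant and the best split for \emph{multi-class} responses with Dirichlet-multinomial correlation; and (iii) the rates under a \emph{margin} or smoothness condition on $\mu$ near $p=1/2$, which our worst-case bounds do not address.

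\end{document}
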